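\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rE}{\mathbf{E}}
\newcommand{\rI}{\mathbf{I}}
\newcommand{\rJ}{\mathbf{J}}
\newcommand{\rL}{\mathbf{L}}
\newcommand{\rM}{\mathbf{M}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\rz}{\mathbf{z}}
\newcommand{\dd}{\,\mathrm{d}}
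\DeclareMathOperator{\maj}{Maj}

\title{One Proof for Three Majorities of ERMs\\ in Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asilis, H{\o}gsgaard and Velegkas showed that majority votes remove a
logarithmic factor from the error of ERM on multiclass problems of Graph
dimension $d_G$. Given $m$ examples, Hanneke's learner and bagging have error
$O\big((d_G+\ln(1/\delta))/m\big)$ with probability $1-\delta$, and the majority
of three ERMs has expected error $O(d_G/m)$. Their proof imports three separate
theorems from binary classification. We give one short proof of all three bounds,
using only Sauer's lemma and, to count the indices in a bootstrap sample,
McDiarmid's inequality. The main observation is that two voters become independent
once the examples they share are fixed. This reduces every case to a bound of
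Rawal and Zhivotovskiy on the overlap of two independent error regions, for which
we give a shorter proof. The argument also shows that bagging needs only three
bootstrap samples.
\end{abstract}

\section{Introduction}

In multiclass classification, a learner sees labeled examples and must predict the
labels of new points, where the set of labels may be large or infinite. The most
basic strategy is Empirical Risk Minimization (ERM). In the realizable PAC model
\citep{valiant}, this means returning any hypothesis in the class that fits the
sample. On a class of Graph dimension $d_G$, every ERM reaches error $\varepsilon$
with confidence $1-\delta$ from
$O\big((d_G\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon\big)$ examples
\citep{daniely}.

In the binary case, the factor $\ln(1/\varepsilon)$ can be removed by running ERM
on several sub-samples and taking a vote. \citet{hanneke} did so with a recursively
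defined family of sub-samples, and \citet{larsen} with the bagging procedure of
\citet{breiman}. \citet{adenali} showed that three disjoint sub-samples suffice in
expectation. The main upper bound of \citet{asilis} extends all three guarantees
to the multiclass setting, with $d_G$ in place of the VC dimension.

That extension is a reduction, so its full proof includes the three binary
analyses. Hanneke argues by induction along his recursion. Larsen arranges all
possible bootstrap samples into a similar recursive structure, proves a margin
guarantee for the vote over all of them, and transfers it to the samples actually
drawn. Aden-Ali et al.\ rely on the independence of their three voters, a property
which the other two learners lack. This leads to our question:
\begin{quote}
\emph{Is there one elementary reason why all three majorities succeed?}
\end{quote}

\subsection{Results}

\begin{itemize}
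\item \textbf{A single proof of the three upper bounds.} We prove the main theorem
of \citet[Section~3.1]{asilis} at full strength (Theorem~\ref{thm:main}), without
assuming any generalization bound. Their lower bounds are separate results, which
we do not revisit.

\item \textbf{A sufficient condition on the sub-samples.} The proof uses only one
property of the learners. Each voter is \emph{separated} from two thirds of the
voters, where two voters are separated if each trains on $\Omega(m)$ examples that
the other does not use (Theorem~\ref{thm:separated}). In particular, bagging
attains the same rate with any number $k\ge3$ of bootstrap samples, in place of
$\Theta(\ln(m/\delta))$. To our knowledge this is new even for binary labels.
\end{itemize}

\subsection{Techniques}

Wherever the majority errs, a constant fraction of the separated pairs of voters
err together. By the triangle inequality for moments, it is therefore enough to
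study one such pair, however many voters there are. We condition on the examples
which the two voters share. They are then independent, and each is still consistent
with $\Omega(m)$ random examples. This step replaces both Hanneke's induction and
Larsen's analysis of bagging.

What remains is to bound the moments of the overlap of two independent error
regions (Lemma~\ref{lem:overlap}). This estimate is due to
\citet[Proposition~2.2]{rawal}, for identically distributed regions. We follow
their plan, which builds on \citet{adenali}: write the $q$-th moment using $q$ test
points, treat these one at a time, and bound the level sets of a conditional error
probability. We shorten it in two places. First, the level sets are controlled by
Jensen's inequality and one exponential moment, obtained from the classical
double-sample argument \citep{vc,blumer}. Second, their recursion on a
logarithmically weighted potential is replaced by the inequality $1+t\le e^t$, so
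that each test point merely lowers an exponent by $1/(5q)$.

\subsection{Related Work}

\paragraph{Binary Classification.}
The idea of bounding the error of a vote through intersections of error regions
comes from \citet{simon}, and our count of erring pairs is a version of one in
\citet{hanneke}. \citet{rawal} used their overlap estimate to prove that the
majority of three ERMs on disjoint samples is optimal with high probability. A
variant of their argument for imperfect fits, which also works from a double sample
and Sauer's lemma, appears in \citet[Lemma~5]{selfconsuming}. Both concern
independently trained voters. \citet{montasser} and \citet{shaeiri} give short
leave-one-out analyses of bagging-type rules. Their high-probability bounds are for
modified learners which also aggregate over prefixes of the sample, and so do not
cover the learners studied here.

\paragraph{Multiclass Classification.}
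The Graph dimension, and its interpretation as the VC dimension of a family of sets
of labeled examples, go back to \citet{natarajan} and \citet{bendavid}. This
interpretation underlies the analyses of \citet{daniely} and \citet{asilis}, and we
use it too. Finite Graph dimension is sufficient but not necessary for
learnability, which is characterized by the DS dimension \citep{brukhim}.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for concatenation. Random objects are
usually set in bold, and $\|\mathbf{W}\|_q=(\E|\mathbf{W}|^q)^{1/q}$. If $S$ is a
sequence and $I$ is a sequence of indices, possibly with repetitions, then $S_I$
lists the corresponding entries of $S$. The expressions $I\cap J$ and
$I\setminus J$ refer to the underlying \emph{sets} of indices. Like
\citet{asilis}, we make the standard measurability assumptions throughout.

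\subsection{Learning Theory}

Fix a class $\cH\subseteq\cY^{\cX}$ and a distribution $\cD$ on
$\cZ=\cX\times\cY$. The \textbf{error region} of a classifier $h$ is
$E_h=\{(x,y)\in\cZ:h(x)\ne y\}$, and its \textbf{error} is
$\cL_\cD(h)=\cD(E_h)$. A training sequence is \textbf{realizable} if some
$h\in\cH$ errs on none of its examples. An \textbf{ERM learner} $\cA$ is a function
which returns such an $h$ on every realizable sequence. We call $\cD$ realizable if
every finite i.i.d.\ sample from it is almost surely realizable.

A \textbf{majority} $\maj(f_1,\dots,f_k)$ is any classifier which outputs $y$ at
$x$ whenever $f_i(x)=y$ for more than $k/2$ indices $i$. This includes plurality
voting with any treatment of ties.

\begin{definition}
Let $\cE=\{E_h:h\in\cH\}$. The \textbf{Graph dimension} $d_G$ of $\cH$ is the VC
dimension of $\cE$. That is, it is the largest size of a set of examples each of
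whose subsets is exactly the set of mistakes of some $h\in\cH$ on those examples.
\end{definition}

We abbreviate $d=d_G$. If $d=0$, then $\cH$ has a single member and every majority
below has error zero. If $d=\infty$, there is nothing to prove. We therefore assume
$1\le d<\infty$. We use two classical facts.

\paragraph{Sauer's lemma \citep{sauer}.}
For any $z_1,\dots,z_M\in\cZ$, the number of distinct sets $\{i:z_i\in F\}$ with
$F\in\cE$ is at most $\sum_{j\le d}\binom Mj$. For every $\lambda\in(0,1]$, the
binomial theorem bounds this sum by
\begin{equation}\label{eq:sauer}
\sum_{j\le d}\binom Mj\lambda^{j-d}\le\lambda^{-d}(1+\lambda)^M.
\end{equation}

\paragraph{McDiarmid's inequality \citep{mcdiarmid}.}
Let $\mathbf{W}$ be a function of $N$ independent variables which changes by at
most $1$ when any one of them is changed. Then
$\P[\mathbf{W}\le\E\mathbf{W}-t]\le e^{-2t^2/N}$ for all $t>0$.

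\section{Learning with Separated Majorities}

Section~\ref{sec:upper} derives the upper bounds from a lemma about two independent
voters, and Section~\ref{sec:overlap} proves that lemma.

\subsection{Upper Bound}\label{sec:upper}

On samples of size $m$, a \textbf{splitting algorithm} $\cS$ chooses a fixed number
$k$ of index sequences $\rI_1,\dots,\rI_k$ with entries in $[m]$. These may be
random, but are independent of the sample $\rS\sim\cD^m$. For an ERM learner $\cA$,
we denote the error of the resulting vote by
\[
\rL(\cS)=\cL_\cD\Big(\maj\big(\cA(\rS_{\rI_1}),\dots,\cA(\rS_{\rI_k})\big)\Big).
\]
The three splitting algorithms of interest are as follows.
\begin{itemize}
\item \emph{Hanneke's scheme} is $\cS^H(S)=\cS^H(S,\emptyset)$. If $|S|\le3$, then
$\cS^H(S,T)$ returns the single sequence $S\oplus T$. Otherwise it cuts $S$ into
consecutive blocks $S_0,S_1,S_2,S_3$, the last three of length
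$\lfloor|S|/4\rfloor$, and joins the three lists
\[
\cS^H(S_0,S_2\oplus S_3\oplus T),\qquad
\cS^H(S_0,S_1\oplus S_3\oplus T),\qquad
\cS^H(S_0,S_1\oplus S_2\oplus T).
\]
\item \emph{Bagging}, $\cS^B$, forms $k=\lceil18\ln(2m/\delta)\rceil$ independent
bags. Each consists of $\ell$ independent uniform draws from $[m]$, where $\ell$ is
$\rho m$ rounded to an integer and $\rho\in[0.02,1]$.
\item \emph{Majority-of-three}, $\cS^T$, returns three disjoint blocks of length
$\lfloor m/3\rfloor$.
\end{itemize}

\begin{theorem}[\citealp{asilis}]\label{thm:main}
There are universal constants $a_H,a_B,a_T$ such that the following hold for every
class $\cH$ of Graph dimension $d_G$, realizable distribution $\cD$, ERM learner
$\cA$, sample size $m\ge1$ and $\delta\in(0,1)$.
\begin{itemize}
\item With probability at least $1-\delta$,
$\;\rL(\cS^H)\le a_H\,(d_G+\ln(1/\delta))/m$.
\item For each $\rho\in[0.02,1]$, with probability at least $1-\delta$ over the
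sample and the bags, $\;\rL(\cS^B)\le a_B\,(d_G+\ln(1/\delta))/m$.
\item $\E\,\rL(\cS^T)\le a_T\,d_G/m$.
\end{itemize}
\end{theorem}

We deduce this from a property which the three schemes have in common.

\begin{definition}\label{def:separated}
Let $n\ge1$ be an integer. A pair $(i,j)\in[k]^2$ is \textbf{$n$-separated} if
\[
\P\big[\,|\rI_i\setminus\rI_j|\ge n\text{ and }|\rI_j\setminus\rI_i|\ge n\,\big]
\ge1-2e^{-n}.
\]
The splitting algorithm is $n$-separated if, for every $i$, the pair $(i,j)$ is
$n$-separated for at least $2k/3$ values of $j$.
\end{definition}

Note that the set of separated pairs is not random, even when the index sequences
are.

\begin{theorem}\label{thm:separated}
Let $\cD$ be realizable, $\cA$ an ERM learner and $\cS$ an $n$-separated splitting
algorithm. Then $\E\,\rL(\cS)\le384\,d/n$. Moreover, for every $\delta\in(0,1)$,
with probability at least $1-\delta$,
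\[
\rL(\cS)\le1050\,\frac{d+\ln(1/\delta)}{n}.
\]
\end{theorem}

The proof needs one lemma. Call a random set $\rE\subseteq\cZ$
\textbf{$n$-consistent} if it is a function of $n$ or more i.i.d.\ draws from $\cD$
and, almost surely, it belongs to $\cE$ and contains none of those draws.

\begin{lemma}\label{lem:overlap}
If $\rE$ and $\rE'$ are independent $n$-consistent sets, then
$\|\cD(\rE\cap\rE')\|_q\le30q/n$ for every integer $q\ge d$.
\end{lemma}

We first show how the two theorems follow.

\begin{proof}[Proof of Theorem~\ref{thm:separated}]
Let $\rE_i$ be the error region of $\cA(\rS_{\rI_i})$, and let $q\ge d$ be an
integer. Take a separated pair $(i,j)$. Condition on index sequences $I_i,I_j$ for
which the event in Definition~\ref{def:separated} holds, and on the examples indexed
by $I_i\cap I_j$. Now $\rE_i$ is a function of the examples indexed by
$I_i\setminus I_j$, and $\rE_j$ is a function of those indexed by
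$I_j\setminus I_i$. The two sets are thus independent. Since $\cA$ is an ERM and
$\cD$ is realizable, both are $n$-consistent for almost every value of the shared
examples. We apply Lemma~\ref{lem:overlap}, and bound the overlap by $1$ when the
event fails. As $e^{-n/q}\le q/n$, this gives
\begin{equation}\label{eq:pair}
\E\big[\cD(\rE_i\cap\rE_j)^q\big]\le(30q/n)^q+2e^{-n}\le(32q/n)^q.
\end{equation}

If the majority errs on an example $z$, then at least $k/2$ voters err on $z$. Each
of them is separated from at least $2k/3-k/2=k/6$ voters which also err on $z$. So
$z\in\rE_i\cap\rE_j$ for at least $k^2/12$ ordered separated pairs, and
\[
\rL(\cS)\le\frac{12}{k^2}\sum_{(i,j)\text{ separated}}\cD(\rE_i\cap\rE_j).
\]
By \eqref{eq:pair} and the triangle inequality, $\|\rL(\cS)\|_q\le384q/n$. Taking
$q=d$ bounds the expectation. For the tail, take
$q=\lfloor d+\ln(1/\delta)\rfloor$, which is at least $\max\{d,\ln(1/\delta)\}$.
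Markov's inequality gives $\P[\rL(\cS)>384e\,q/n]\le e^{-q}\le\delta$, and
$384e<1050$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each scheme we find a constant $c$ such that it is
$\lfloor m/c\rfloor$-separated whenever $m\ge c$. Theorem~\ref{thm:separated} then
applies with $n=\lfloor m/c\rfloor\ge m/(2c)$. For $m<c$ the claims are trivial,
since the error is at most $1\le cd/m$.

\emph{Majority-of-three.} The blocks are disjoint, so $c=3$ works.

\emph{Hanneke's scheme.} Consider the three lists joined by the outermost call.
They have equal length, because the length of $\cS^H(S_0,T)$ depends only on
$|S_0|$. Every member of $\cS^H(S_0,T)$ consists of all of $T$ and part of $S_0$.
So for $a\in\{1,2,3\}$, every member of the $a$-th list omits the block $S_a$ and
contains the other two of $S_1,S_2,S_3$. Members of different lists are therefore
$\lfloor m/4\rfloor$-separated, and $c=4$ works.

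\emph{Bagging.} Let $\rI,\rJ$ be two bags of size $\ell\le m$, where $m\ge2$. A
given draw of $\rI$ differs from all the other $2\ell-1$ draws with probability at
least $(1-1/m)^{2m}\ge1/16$. Hence $\E|\rI\setminus\rJ|\ge\ell/16$. Changing one of
the $2\ell$ draws changes $|\rI\setminus\rJ|$ by at most $1$, so McDiarmid's
inequality gives
\[
\P\big[\,|\rI\setminus\rJ|\le\ell/32\,\big]\le e^{-\ell/1024}.
\]
The same holds for $\rJ\setminus\rI$. Thus every pair $i\ne j$ is $n$-separated for
all $1\le n\le\ell/1024$. Since $k\ge3$, we have $k-1\ge2k/3$. Since
$\ell\ge\lfloor m/50\rfloor$, the constant $c=50\cdot1024$ works.
\end{proof}

\begin{remark}
The proof gives more than Theorem~\ref{thm:main} asks for. Bagging with any $k\ge3$
bags of any size $\ell\le m$ has error $O((d_G+\ln(1/\delta))/\ell)$ with
probability $1-\delta$. Hanneke's recursion may be stopped after its first level.
Majority-of-three also satisfies the high-probability bound, as \citet{rawal}
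showed for binary labels.
\end{remark}

\subsection{Overlap Bound}\label{sec:overlap}

We begin by showing that a consistent set covers little of any fixed region.

\begin{lemma}\label{lem:region}
If $\rE$ is $n$-consistent, then for every fixed $R\subseteq\cZ$ and
$\lambda\in(0,1]$,
\[
\E\,2^{\,n\cD(\rE\cap R)}\le\lambda^{-d}e^{2\lambda n\cD(R)}.
\]
\end{lemma}

\begin{proof}
Let $\rz_1,\dots,\rz_n$ be the first $n$ of the draws defining $\rE$, and let
$\rz_{n+1},\dots,\rz_{2n}$ be fresh draws from $\cD$. For $F\in\cE$ put
$T_F=\{i\in[2n]:\rz_i\in F\cap R\}$, and let $\cT=\{T_F:F\in\cE\}$. Almost surely
$T_{\rE}$ belongs to $\cT$ and lies inside $G=\{n+1,\dots,2n\}$. Given $\rE$, its
size is binomial with parameters $n$ and $\cD(\rE\cap R)$. Since $2^t\le1+t$ on
$[0,1]$,
\[
\E\,2^{\,n\cD(\rE\cap R)}\le\E\big(1+\cD(\rE\cap R)\big)^n=\E\,2^{|T_{\rE}|}
\le\E\sum_{T\in\cT,\;T\subseteq G}2^{|T|}.
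\]
The last sum depends only on the i.i.d.\ points $\rz_1,\dots,\rz_{2n}$. Its
expectation is therefore the same for each of the $2^n$ sets $G$ which contain
exactly one index from every pair $\{i,n+i\}$. A given $T$ lies inside at most a
$2^{-|T|}$ fraction of these sets, so averaging over $G$ bounds the expectation by
$\E|\cT|$. Finally, let $\rM$ count the indices $i\in[2n]$ with $\rz_i\in R$. By
Sauer's lemma and \eqref{eq:sauer},
\[
\E|\cT|\le\lambda^{-d}\,\E(1+\lambda)^{\rM}
=\lambda^{-d}\big(1+\lambda\cD(R)\big)^{2n}
\le\lambda^{-d}e^{2\lambda n\cD(R)}.\qedhere
\]
\end{proof}

It follows that few points are likely to lie in $\rE$, even after conditioning on a
rare event.

\begin{lemma}\label{lem:onepoint}
If $\rE$ is $n$-consistent and $B$ is an event of probability $b>0$, then
\[
\int\P[z\in\rE\mid B]^{3/2}\dd\cD(z)\le\frac6n\Big(5d+\ln\frac1b\Big).
\]
\end{lemma}

\begin{proof}
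For $u\in(0,1)$, consider the fixed region $R_u=\{z:\P[z\in\rE\mid B]>u\}$. By
Fubini's theorem, $\E[\cD(\rE\cap R_u)\mid B]\ge u\cD(R_u)$. Jensen's inequality
and Lemma~\ref{lem:region} with $\lambda=u/11$ give
\[
b\,2^{\,nu\cD(R_u)}\le b\,\E\big[2^{\,n\cD(\rE\cap R_u)}\bigm|B\big]
\le(11/u)^d\,e^{2nu\cD(R_u)/11}.
\]
As $\ln2-2/11>1/2$, taking logarithms yields
$\cD(R_u)\le\frac{2}{nu}\big(d\ln\frac{11}{u}+\ln\frac1b\big)$. The integral in the
statement equals
\[
\frac32\int_0^1\sqrt u\;\cD(R_u)\dd u
\le\frac3n\int_0^1\frac{d\ln(11/u)+\ln(1/b)}{\sqrt u}\dd u
=\frac6n\Big((2+\ln11)\,d+\ln\frac1b\Big),
\]
and $2+\ln11<5$.
\end{proof}

Two independent voters supply the exponent $2$, while Lemma~\ref{lem:onepoint}
needs only $3/2$. We use the difference to absorb the term $\ln(1/b)$.

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
For fixed $z_1,\dots,z_q\in\cZ$, let $p_j=\P[z_1,\dots,z_j\in\rE]$, with $p_0=1$.
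We claim that for all $j\in[q]$ and $\alpha\ge3/2$,
\begin{equation}\label{eq:step}
\int p_j^{\,\alpha}\dd\cD(z_j)\le\frac{30q}{n}\;p_{j-1}^{\,\alpha-1/(5q)}.
\end{equation}
Let $B$ be the event $\{z_1,\dots,z_{j-1}\in\rE\}$, which has probability
$b=p_{j-1}$. If $b=0$, both sides vanish. Otherwise
$p_j^{\,\alpha}\le b^\alpha\,\P[z_j\in\rE\mid B]^{3/2}$, and \eqref{eq:step}
follows from Lemma~\ref{lem:onepoint}, because $d\le q$ and $1+t\le e^t$ give
\[
5d+\ln\frac1b\le5q\Big(1+\frac{\ln(1/b)}{5q}\Big)\le5q\,b^{-1/(5q)}.
\]
Now start from $\alpha=2$ and use \eqref{eq:step} to integrate out
$z_q,z_{q-1},\dots,z_1$ in turn. The exponent never falls below $2-1/5>3/2$, and
$p_0=1$, so
\[
\int p_q^2\dd\cD^q\le(30q/n)^q.
\]
The same bound holds for the function $p'_q$ defined from $\rE'$. By Fubini's
theorem, independence and the Cauchy--Schwarz inequality,
\[
\E\big[\cD(\rE\cap\rE')^q\big]=\int p_q\,p'_q\dd\cD^q\le(30q/n)^q.\qedhere
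\]
\end{proof}

\section{Conclusion}

Hanneke's learner, bagging and majority-of-three attain the rate
$O((d_G+\ln(1/\delta))/m)$ for the same reason: in most pairs of voters, each voter
fits a constant fraction of the sample which the other never sees. We have shown
only that this condition is sufficient. It says nothing, for example, about nested
sub-samples. It would be interesting to characterize the splitting algorithms whose
majority attains this rate for every class and every ERM.

\end{document}
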